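\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\def\la{\lambda}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Acceleration of the Alternating Direction Method of Multipliers by Variable Indefinite Proximal Terms: The Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
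\maketitle

\begin{abstract}
This paper determines how much a prescribed sequence of indefinite proximal terms can accelerate the linearized alternating direction method of multipliers (ADMM). One block of the objective is an arbitrary closed convex function, and the other is a convex quadratic with curvature at most $L$. The constraint matrix of the quadratic block has norm at most $L_B$, and $R$ and $D$ bound the initial primal and dual distances. With fixed, convergent or positive semidefinite proximal terms, the worst-case ergodic error after $N$ iterations is at least of order $LR^2/N$. We construct a periodic sequence of indefinite terms for which the iterates converge globally and, when $LR\ge L_BD$, the error is
$O\big(\sqrt{LR^2\cdot L_BRD}\,(LR/(L_BD))^{\eps}/N\big)$, where $\eps>0$ is arbitrary. The penalty parameter is fixed, and no momentum or inner iteration is used. We also prove that no prescribed sequence and no penalty parameter can guarantee $\Delta/N$ with $\Delta<\sqrt{LR^2\cdot L_BRD}/200$. Hence variable indefinite terms improve the dependence on $L$ from linear to a square root, and this exponent is optimal.
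\end{abstract}

\textbf{Keywords:} alternating direction method of multipliers, variable metric indefinite proximal term, acceleration without momentum, global convergence, lower complexity bound

\section{Introduction}
The subject of this paper is the convex problem
\begin{equation}\label{cp}
\min\,\{f(x)+g(y)\mid Ax+By=b\}
\end{equation}
in finite-dimensional Euclidean spaces, where $f$ is closed, proper and convex, and $g$ is a convex quadratic function with Hessian $Q$. The generalized lasso, total variation deblurring and convex quadratic conic programs have this form. For $\beta>0$, let
\[
\cL_\beta(x,y,\la)=f(x)+g(y)-\la^\top(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2 .
\]
We study the variable metric indefinite proximal ADMM (VMIP-ADMM) of Gu and Yamashita \cite{GY}, with no proximal term in the first block:
\begin{equation}\label{admm}
\left\{\begin{aligned}
x^{k+1}&=\arg\min_x\ \cL_\beta(x,y^k,\la^k),\\
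y^{k+1}&=\arg\min_y\ \cL_\beta(x^{k+1},y,\la^k)+\tfrac12\|y-y^k\|_{T_k}^2,\\
\la^{k+1}&=\la^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\right.
\end{equation}
Here $\|v\|_T^2=v^\top Tv$, and $T_k$ may be indefinite.

The choice $T_k=0$ is the classical ADMM \cite{GM,GlM}. A fixed positive semidefinite term preserves convergence \cite{FPST} and an ergodic rate $O(1/N)$ \cite{HY}. Li, Sun and Toh \cite{LST} and He, Ma and Yuan \cite{HMY} showed that a fixed term may be mildly indefinite, and \cite{HMY} found the sharp factor $3/4$ for the linearized method. Variable positive definite terms go back to He et al.\ \cite{HLHY}. Motivated by their experiments in \cite{GYb}, Gu and Yamashita \cite{GY} let the term be both variable and indefinite. They proved convergence when the variation is summable and the indefiniteness is mild.

The purpose of these extensions is speed, and the choice of $\{T_k\}$ is the question with which \cite{GY} ends. We ask how much can be gained by combining variation with indefiniteness. We consider
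\begin{equation}\label{Tk}
T_k=h_k^{-1}I-M,\qquad M=Q+\beta B^\top B,\qquad h_k>0 .
\end{equation}
The $y$-update is then one gradient step of length $h_k$, and \eqref{admm} is also the Condat--V\~u method \cite{Condat,Vu} with a variable primal stepsize.

To measure speed, fix $L,L_B,R,D>0$. Let $\cP$ be the class of all problems \eqref{cp} satisfying Assumption~\ref{ass} below, together with a starting point and a KKT point $(x^*,y^*,\la^*)$, such that
\[
\|Q\|\le L,\qquad \|B\|\le L_B,\qquad \|y^0-y^*\|\le R,\qquad \|\la^0-\la^*\|\le D .
\]
Let $(\bar x^N,\bar y^N)=\frac1N\sum_{k=1}^N(x^k,y^k)$ and $\bar r^N=A\bar x^N+B\bar y^N-b$, and put
\begin{equation}\label{err}
\Err_N=f(\bar x^N)+g(\bar y^N)-f(x^*)-g(y^*)-(\la^*)^\top\bar r^N+D\|\bar r^N\| .
\end{equation}
This quantity bounds $D\|\bar r^N\|$, and it bounds the absolute objective error when $\la^0=0$. For $\beta$ and $\{h_k\}$ prescribed in advance, possibly in terms of $L,L_B,R,D$, the worst-case rate constant is
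\[
\Delta(\beta,\{h_k\})=\limsup_{N\to\infty}\ N\sup_{\cP}\Err_N .
\]
Let $\kappa=LR/(L_BD)\ge1$. This ratio is large when the curvature of $g$ is what slows the method down. Our main result is that, for every $\eps>0$,
\begin{equation}\label{main}
\frac1{200}\,\kappa^{1/2}\ \le\ \inf_{\beta,\{h_k\}}\frac{\Delta(\beta,\{h_k\})}{L_BRD}\ \le\ C_\eps\,\kappa^{1/2+\eps}.
\end{equation}
In more detail, we prove the following.
\begin{itemize}
\item If the terms \eqref{Tk} are positive semidefinite, or if they converge, as they do under the conditions of \cite{GY}, then $\Delta\ge\kappa L_BRD/32$ (Lemma~\ref{lem:base}). Thus neither variation nor indefiniteness alone improves the exponent of $\kappa$.
\item A periodic sequence attains the upper bound in \eqref{main}, and its iterates converge to a KKT point (Theorem~\ref{thm:upper}). Its mean stepsize exceeds the classical limit by a factor that tends to infinity with $\kappa$.
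\item No prescribed sequence, periodic or not, beats the lower bound in \eqref{main} (Theorem~\ref{thm:lower}). This remains true when $h_k^{-1}I$ is replaced by prescribed positive definite matrices.
\end{itemize}

Acceleration by long steps is well understood for minimization. Young \cite{Young} used Chebyshev steps for quadratics. Stable orderings are due to Lebedev and Finogenov \cite{LF}, and Agarwal, Goel and Zhang \cite{AGZ} bounded their partial products. Silver stepsizes accelerate gradient descent \cite{AP}, with the best possible rate \cite{JH}, and they extend to the proximal gradient \cite{BA} and relaxed proximal point \cite{WMYZ} methods. For unconstrained min-max problems, see \cite{SA} for negative stepsizes and \cite{WZCL} for power-law stepsizes. Our construction borrows power-law steps and a self-similar ordering from this literature. For the method \eqref{admm}--\eqref{Tk} with a general $f$, the ergodic bounds known to us, including the recent ones of Dai and Yan \cite{DY}, are linear in $L$.

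If momentum is added, the better rate $O(LR^2/N^2+L_BRD/N)$ is available \cite{OCLP}, and it is optimal among first-order methods \cite{OX}. We do not improve on that rate. For unconstrained quadratics, stepsizes alone do as well as momentum. Our lower bound shows that this is no longer true for ADMM.

The main difficulty in the upper bound is that one period of the method resembles a single step of alternating gradient descent--ascent, which has almost no damping (compare \cite{NIKD,Upa}). We handle it with a noncausal multiplier of the kind introduced in \cite{ZF,WB} and brought to optimization in \cite{LRP}. Our multiplier is periodic in time and is built from the Floquet solutions of the undamped recursion.

Section~\ref{sec:conv} gives a condition on a periodic sequence $\{T_k\}$ and derives convergence and a rate from it. Section~\ref{sec:con} constructs a sequence satisfying the condition. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:end} concludes.

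\section{Global convergence of VMIP-ADMM with periodic proximal terms}\label{sec:conv}

\subsection{Optimality conditions}
A triple $(x^*,y^*,\la^*)$ is a KKT point of \eqref{cp} if
\[
A^\top\la^*\in\partial f(x^*),\qquad B^\top\la^*=\nabla g(y^*),\qquad Ax^*+By^*=b .
\]
\begin{assumption}\label{ass}
A KKT point exists, and $f+\frac12\|A\cdot\|^2$ is strongly convex.
\end{assumption}
The second part holds for every $f$ if $A$ has full column rank. It serves only to make $x^{k+1}$ a well-defined continuous function of $(y^k,\la^k)$, and its modulus enters no estimate.

Put $\hat\la^k=\la^k-\beta(Ax^{k+1}+By^k-b)$. With \eqref{Tk}, the iteration \eqref{admm} gives
\begin{equation}\label{opt}
A^\top\hat\la^k\in\partial f(x^{k+1}),\quad
y^{k+1}=y^k-h_k\big(\nabla g(y^k)-B^\top\hat\la^k\big),\quad
\la^{k+1}=\hat\la^k-\beta B(y^{k+1}-y^k).
\end{equation}

\subsection{Notation and conditions on \texorpdfstring{$\{T_k\}$}{Tk}}
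In this section $\{h_k\}$ has period $m$ and is extended periodically to $\Z$. Define
\[
\sigma=\frac1m,\quad H=\sum_{k=0}^{m-1}h_k,\quad t_k=\frac{h_k}H,\quad
\eta=L_B\sqrt{\beta mH},\quad \Pi_{j,k}(q)=\prod_{i=j}^{k-1}(1-t_iq)\quad(j\le k).
\]

\begin{condition}\label{cond}
There are $C_1\ge1$ and $\Lambda_0,\dots,\Lambda_{m-1}\ge1$ such that
\begin{itemize}
\item[(a)] $HL\le m^2$ and $\sum_{j=0}^{m-1}t_j\Lambda_j\le C_1\log_2(2m)$.
\end{itemize}
Moreover, for all $q\in[\frac14,HL]$ and with $E_q(n)=\exp(-\sigma n\sqrt q/C_1)$,
\begin{itemize}
\item[(b)] $|\Pi_{j,k}(q)|\le C_1\big(1+q\sum_{i=j}^{k-1}t_i\big)E_q(k-j)$ for all $j\le k$;
\item[(c)] $|\Pi_{0,k}(q)|\le C_1E_q(k)$ for all $k\ge0$;
\item[(d)] $|\Pi_{j+1,k}(q)|\le\Lambda_jE_q(k-j-1)$ for $0\le j<k\le m$.
\end{itemize}
\end{condition}
The condition allows a single step to be highly expansive, provided that the steps around it remove the expansion quickly. We assume it throughout this section. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $C_1$. A constant $C_\eps$ may also depend on a parameter $\eps$. None of them depends on $m$.

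For a sequence $a$, write
\[
(\delta a)_k=m(a_k-a_{k-1}),\qquad \tilde a_k=2a_k-a_{k-1}.
\]
Fix a KKT point, and introduce the scaled quantities
\[
z_k=\frac{y^k-y^*}{\sqrt H},\quad \mu_k=\frac{\hat\la^k-\la^*}{\sqrt{\beta m}},\quad
\zeta_k=\sqrt{\beta m}\,A(x^{k+1}-x^*),\quad K=\sqrt{\beta mH}\,B,\quad \hat Q=HQ .
\]
Then $\|K\|\le\eta$. We also set $z_{-1}=z_0$ and $\mu_{-1}=(\la^0-\la^*)/\sqrt{\beta m}$. Let
\[
f_0(x)=f(x)-f(x^*)-(\la^*)^\top A(x-x^*),\qquad
\Theta(\mu)=\sup_x\big\{\sqrt{\beta m}\,\mu^\top A(x-x^*)-f_0(x)\big\}.
\]
Since $f_0\ge0=f_0(x^*)$, the function $\Theta$ is closed and convex with $\Theta\ge0=\Theta(0)$. By \eqref{opt}, the supremum at $\mu_k$ is attained at $x^{k+1}$, and for $k\ge0$,
\begin{equation}\label{rec}
z_{k+1}-z_k=t_k(K^\top\mu_k-\hat Qz_k),\qquad
\zeta_k+(\delta\mu)_k+K\tilde z_k=0,\qquad \zeta_k\in\partial\Theta(\mu_k).
\end{equation}
Put $\Theta_k=\Theta(\mu_k)$ and $F_k=\Theta^*(\zeta_k)$, where $\Theta^*$ is the conjugate. Both are nonnegative, $F_k+\Theta_k=\zeta_k^\top\mu_k$, and $F_k=f_0(x^{k+1})$. By convexity, for $k\ge1$,
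\begin{equation}\label{desc}
\Theta_k-\Theta_{k-1}\le\sigma\zeta_k^\top(\delta\mu)_k
=-\sigma\|(\delta\mu)_k\|^2-\sigma(\delta\mu)_k^\top K\tilde z_k
\le\frac\sigma2\big(\|K\tilde z_k\|^2-\|(\delta\mu)_k\|^2\big).
\end{equation}

\subsection{Technical lemmas for the convergence analysis}
This subsection concerns scalar sequences on $\Z$. Let $|a|_\infty=\sup_k|a_k|$ and
\[
|a|_r=\sup_j\Big(\sum_{k=j}^{j+m-1}\sigma|a_k|^r\Big)^{1/r}\qquad(r=1,2),
\]
so that $|a|_1\le|a|_2\le|a|_\infty$. For $q\in(0,HL]$, the product $\Pi_{j,k}(q)$ decays exponentially in $k-j$. This follows from Condition~\ref{cond}(b) if $q\ge\frac14$, and otherwise all its factors lie in $[\frac34,1)$. Hence, for bounded $a$, the recursion
\[
z_{k+1}-z_k=t_k(a_k-qz_k)
\]
has a unique bounded solution $z=\cG_qa$, namely $z_k=\sum_{j<k}t_j\Pi_{j+1,k}(q)a_j$. We first show that $z$ follows $a/q$ when $q$ is not small.

\begin{lemma}\label{lem:gain}
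Let $q\in[\frac14,HL]$ and $r=\cG_qa-a/q$. Then
\[
|r|_\infty+\sqrt q\,|r|_1\le C\min\{|\delta a|_2,\ q^{-1/2}|\delta a|_\infty\}.
\]
\end{lemma}
\begin{proof}
We have $r_{k+1}=(1-t_kq)r_k-\sigma(\delta a)_{k+1}/q$, so $r_k=-q^{-1}\sum_{j\le k}\sigma\Pi_{j,k}(q)(\delta a)_j$. Put $\xi_i=\sum_{j\le i}\sigma E_q(i-j)|(\delta a)_j|$. Condition~\ref{cond}(b) gives
\[
|r_k|\le C_1\Big(\frac{\xi_k}q+\sum_{i<k}t_iE_q(k-i)\xi_i\Big).
\]
Since $q\le m^2$, we have $\sum_{n\ge0}\sigma E_q(n)\le C/\sqrt q$, and thus $|\xi|_\infty\le Cq^{-1/2}|\delta a|_\infty$. Summing period by period and using $q\ge\frac14$, we also get $|\xi|_\infty\le C|\delta a|_1$ and $\sum_{i<k}t_iE_q(k-i)\le C$. The mean of the last sum over $m$ consecutive values of $k$ equals $\sum_{n\ge1}\sigma E_q(n)\le C/\sqrt q$. The assertion follows.
\end{proof}

For real $\omega$, let $V_\omega$ be the space of complex sequences with $a_{k+m}=e^{\ii\omega}a_k$. It is invariant under $\delta$ and $\cG_q$. We use two inner products on it,
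\[
(a,a')=\sum_{k=0}^{m-1}\sigma a_k\overline{a'_k},\qquad (a,a')_t=\sum_{k=0}^{m-1}t_ka_k\overline{a'_k},
\]
with norms $|\cdot|_2$ and $\|\cdot\|_t$. Summation by parts gives
\begin{equation}\label{parts}
(\delta a,a')=-\sum_{k=0}^{m-1}a_k\overline{(a'_{k+1}-a'_k)},\qquad \re(a,\delta a)=\frac\sigma2|\delta a|_2^2 .
\end{equation}
The next lemma describes the slow oscillations of the undamped recursion.

\begin{lemma}\label{lem:floq}
There is an absolute constant $\omega_0>0$ such that, for $|\omega|\le\omega_0$, there are a real $\nu$ with $|\nu|\le2|\omega|$ and $u,d\in V_\omega$ with
\begin{equation}\label{floq}
\delta u=\ii\nu d,\qquad d_{k+1}-d_k=\ii\nu t_ku_k,\qquad (d,d)=(u,u)_t=1 .
\end{equation}
At $\omega=0$ we have $u=d\equiv1$. The functions $\nu$, $u_k$ and $d_k$ $(-1\le k\le m)$ are smooth in $\omega$, and their derivatives of order at most four are bounded by an absolute constant.
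\end{lemma}
\begin{proof}
For complex $\nu$, the first two equations map $(u_{k-1},d_k)$ to $(u_k,d_{k+1})$ by the matrix
\[
\begin{pmatrix}1&0\\ \ii\nu t_k&1\end{pmatrix}\begin{pmatrix}1&\ii\nu\sigma\\0&1\end{pmatrix}.
\]
Every partial product within a period is a polynomial in $\nu$ of norm at most $e^{2|\nu|}$. The product over $k=0,\dots,m-1$ is $I+\ii\nu X(\nu)$ with $X(0)=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By Cauchy's estimates, $X(\nu)=X(0)+O(|\nu|)$ on the unit disc, with an absolute constant. So on a disc of absolute radius, $X(\nu)$ has an eigenvalue $\xi(\nu)$ and an eigenvector $(1,v(\nu))$ that are holomorphic and bounded, with $\xi(0)=v(0)=1$. Take this eigenvector as $(u_{-1},d_0)$. The map $\omega=-\ii\log(1+\ii\nu\xi(\nu))=\nu+O(\nu^2)$ has a holomorphic inverse on a smaller disc of absolute radius. This gives $u,d\in V_\omega$, and Cauchy's estimates bound the derivatives.

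For real $\omega$, applying \eqref{parts} to $(\delta u,d)$ gives $\nu(d,d)=\bar\nu(u,u)_t$. Hence $\nu$ is real and $(d,d)=(u,u)_t=1+O(|\omega|)$. We divide $u$ and $d$ by the square root of this number.
\end{proof}

Let $\rho$ be the periodic sequence with $\rho_0=2$ and $\rho_{k+1}-\rho_k=\sigma-t_k$. Then $1\le\rho_k\le3$. Define
\[
(\cJ a)_k=a_k+\rho_k(\delta a)_k .
\]
By \eqref{parts}, $\re(\cJ a,\delta a)\ge|\delta a|_2^2$ on $V_\omega$. At low frequencies we modify $\cJ$. For $|\omega|\le\omega_0$ and $a\in V_\omega$, write $a^\perp=a-(a,u)_tu$ and $Pa=a-(a,d)d$. For $\vartheta\in[\frac12,1]$, define
\[
\cJ_\vartheta a=\vartheta(a,u)_t\,d+P\cJ a^\perp .
\]

\begin{lemma}\label{lem:fiber}
Let $\eps>0$ be sufficiently small, depending only on $C_1$. Suppose that either $\mathcal A=\cJ$ and $\eps\le|\omega|\le\pi$, or $\mathcal A=\cJ_\vartheta$ and $|\omega|\le2\eps$. Then, for $a\in V_\omega$, $q\in(0,HL]$ and $z=\cG_qa$,
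\[
\re(\mathcal Aa,\delta a)\ge0,\qquad \re(\mathcal Aa,\tilde z)+C_\eps\re(\mathcal Aa,\delta a)\ge\Psi/C,
\]
where $\Psi=q|z|_1^2+\min\{q,1\}|z|_\infty^2+\sigma^2|a|_2^2$.
\end{lemma}
\begin{proof}
Let $\mathcal A=\cJ$. From $|e^{\ii\omega}-1|\,|a|_\infty\le|\delta a|_1$ we get $|a|_\infty\le C_\eps|\delta a|_2$. If $q\le\frac14$, then $|e^{\ii\omega}-\Pi_{0,m}(q)|\,|z|_\infty\le|a|_\infty$ with $\Pi_{0,m}(q)\in[0,1]$, so $|z|_\infty\le C_\eps|a|_\infty$. If $q\ge\frac14$, Lemma~\ref{lem:gain} applies. In both cases
\[
|\cJ a|_2^2+|\tilde z|_2^2+\Psi\le C_\eps|\delta a|_2^2\le C_\eps\re(\cJ a,\delta a),
\]
which proves the assertion.

Now let $\mathcal A=\cJ_\vartheta$. Here $\nu=O(\eps)$, and $u_k,d_k=1+O(\eps)$ for $-1\le k\le m$. Over one period, $|\sum t_ku_k|\ge\frac12$ and $\sum t_k|u_k|\le1$, and likewise for $d$ with the weights $\sigma$. Therefore
\begin{equation}\label{poinc}
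|a'|_\infty\le2\max_{0\le k,l<m}|a'_k-a'_l|\qquad\text{if $a'\in V_\omega$ and $(a',u)_t=0$ or $(a',d)=0$.}
\end{equation}
Put $\alpha=(a,u)_t$ and $X=|\delta(a^\perp)|_2$, so that $|a^\perp|_\infty\le2X$. By \eqref{parts} and \eqref{floq}, $\delta a=\ii\nu\alpha d+\delta(a^\perp)$ and $(\delta(a^\perp),d)=\ii\nu(a^\perp,u)_t=0$. Hence
\begin{align*}
\re(\cJ_\vartheta a,\delta a)&=\re\big(\cJ a^\perp,\delta(a^\perp)\big)\ge X^2,\\
\re(\cJ_\vartheta a,\tilde z)&\ge\vartheta\re\big(\alpha\overline{(\tilde z,d)}\big)-CX|P\tilde z|_2 .
\end{align*}
It suffices to find $S\ge0$ with
\begin{equation}\label{goal}
\re\big(\alpha\overline{(\tilde z,d)}\big)\ge(1-C\eps)S^2-CX(S+X),\qquad |P\tilde z|_2^2+\Psi\le C(S+X)^2,
\end{equation}
because then $\re(\cJ_\vartheta a,\tilde z)\ge S^2/8-CX^2$.

\emph{Case $q\ge\frac14$.} Take $S=|\alpha|/\sqrt q$. We apply Lemma~\ref{lem:gain} to $u$, for which $|\delta u|_\infty\le C\eps$, and to $a^\perp$. This gives
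\[
z=\frac\alpha qu+r,\qquad |r|_\infty+\sqrt q\,|r|_1\le C(\eps S+X).
\]
Thus $(\tilde z,d)=\alpha/q+O((\eps S+X)/\sqrt q)$, which gives the first part of \eqref{goal}. The second follows from $|z|_\infty+\sqrt q|z|_1\le C(S+X)$ and $\sigma|\alpha|=\sigma\sqrt q\,S\le S$.

\emph{Case $q<\frac14$.} Put $\theta=(z,d)$, $v=a-qz$ and $Z=\|v^\perp\|_t$, and take $S^2=(q+\sigma\nu^2)|\theta|^2$. Since $z_{k+1}-z_k=t_kv_k$, \eqref{parts} gives $(v,u)_t=\ii\nu\theta$. So $Pz=z-\theta d$ has increments $t_kv_k^\perp$, and \eqref{poinc} gives $|Pz|_\infty\le2Z$. Consequently,
\[
\|z^\perp\|_t\le\|z-\theta u\|_t\le2Z+C\eps|\theta| .
\]
From $v^\perp=a^\perp-qz^\perp$ and $2q<\frac12$ we get $Z\le C(X+\eps q|\theta|)$. It follows that
\begin{align*}
\alpha&=(v,u)_t+q(z,u)_t=(\ii\nu+q)\theta+O\big(q(\eps|\theta|+X)\big),\\
(\tilde z-z,d)&=\sigma\sum_{k=0}^{m-1}t_kv_k\overline{d_{k+1}}=\sigma\big(\ii\nu\theta+O(\eps|\nu\theta|+\eps Z)\big).
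\end{align*}
Using $|\nu|\le4\eps$, $q|\theta|\le S$ and $\sigma|\nu\theta|\le S$, we obtain
\[
\re(\alpha\bar\theta)\ge(1-C\eps)q|\theta|^2-CXS,\qquad
\re\big(\alpha\overline{(\tilde z-z,d)}\big)\ge\sigma|\nu\theta|^2-C\eps S^2-CX(S+X).
\]
Their sum is the first part of \eqref{goal}. For the second part, $t_k^2\le t_k$ gives $|\tilde z-z|_2^2\le\sigma\|v\|_t^2=\sigma(|\nu\theta|^2+Z^2)$. Each of $Z$, $|Pz|_\infty$, $\sqrt q|z|_\infty$ and $\sigma|a|_2$ is at most $C(S+X)$ by the estimates above.
\end{proof}

We now combine these operators into one multiplier. The essential point is that it differs from $\cJ$ by a kernel that is small and \emph{nonnegative}, since such a kernel can be controlled by the convexity of $\Theta$. Write $[a,a']=\sum_{k\in\Z}\sigma a_ka'_k$ for real sequences, and put
\[
\cD_q(z)=\min\{q,1\}|z|_\infty^2+\sup_I\frac{q\,(\sum_{k\in I}\sigma z_k)^2}{1+\sigma|I|},
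\]
where $I$ runs over the finite intervals of $\Z$.

\begin{lemma}\label{lem:mult}
For every sufficiently small $\eps>0$ there are numbers
\begin{equation}\label{kernel}
0\le\cK_{kl}\le C\eps^2(1+\eps\sigma|k-l|)^{-4}\qquad(k,l\in\Z)
\end{equation}
with the following property. Let $(\cK a)_k=\sum_l\cK_{kl}t_la_l$ and $\cM=\cJ-\cK$. Then, for every real finitely supported $a$, every $q\in(0,HL]$ and $z=\cG_qa$,
\begin{equation}\label{passive}
\cH(a):=[\cM a,\delta a]\ge0,\qquad [\cM a,\tilde z]+C_\eps\cH(a)\ge\frac1C\big(\cD_q(z)+\sigma^2[a,a]\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $|\omega|\le2\eps$ and $a\in V_\omega$. By \eqref{parts}, \eqref{floq} and the definition of $\rho$, we have $(\cJ a,d)=(a,\hat d)_t$ with $\hat d_k=d_k-\ii\nu\rho_{k+1}u_k$. Since $(\cJ-\cJ_\vartheta)a=(a,u)_t(\cJ u-\vartheta d)+(\cJ a^\perp,d)d$, we get
\begin{equation}\label{diff}
\big((\cJ-\cJ_\vartheta)a\big)_k=\sum_{l=0}^{m-1}\big(G_{kl}+(1-\vartheta)d_k\overline{u_l}\big)t_la_l,\qquad
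G_{kl}=(\cJ u-d)_k\overline{u_l}+d_k\overline{\hat d^\perp_l}.
\end{equation}
For $0\le k,l<m$, the functions $G_{kl}$ and $d_k\overline{u_l}-1$ vanish at $\omega=0$ and have four uniformly bounded derivatives.

Fix a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_0(s)$ be $e^{-s^2}$ times the fourfold convolution of the indicator function of $[-\frac14,\frac14]$. Then $0\le\chi_0\le1$, its support is $[-1,1]$, and $\chi_0'''$ has bounded variation. The function $\psi(r)=\frac1{2\pi}\int e^{\ii rs}\chi_0(s)\,ds$ is a positive multiple of the convolution of a Gaussian with $(\sin(r/4)/r)^4$. It therefore lies between two positive multiples of $(1+|r|)^{-4}$. For a constant $C_2$ and all $k,l\in\Z$, define
\[
\cK^{\rm c}_{kl}=\frac1{2\pi}\int_{-2\eps}^{2\eps}\Big(\chi(\omega/\eps)\,G_{kl}+C_2\eps\,\chi_0(\omega/\eps)\,d_k\overline{u_l}\Big)d\omega,\qquad \cK_{kl}=\re\cK^{\rm c}_{kl}.
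\]
Reducing $k$ and $l$ modulo $m$ extracts a factor $e^{\ii n\omega}$ from the integrand, where $|n-\sigma(k-l)|<1$. We substitute $\omega=\eps s$ and, if $\eps|n|\ge1$, integrate by parts four times. This gives
\[
\cK^{\rm c}_{kl}=\eps^2\Big(C_2\psi(\eps n)+O\big((1+C_2\eps)(1+\eps|n|)^{-4}\big)\Big),
\]
with an implied constant independent of $C_2$. Fix $C_2$ large and require $C_2\eps\le\frac12$. Then \eqref{kernel} holds.

For a summable sequence $a$, define $a^\omega\in V_\omega$ by $a_k^\omega=\sum_{n\in\Z}a_{k+nm}e^{-\ii n\omega}$. Fourier inversion and Parseval's identity read
\[
a_k=\frac1{2\pi}\int_{-\pi}^{\pi}a_k^\omega\,d\omega,\qquad
\sum_{k\in\Z}\sigma a_k\overline{a'_k}=\frac1{2\pi}\int_{-\pi}^{\pi}(a^\omega,a'^\omega)\,d\omega .
\]
The transform commutes with shifts, $\cJ$ and $\cG_q$. By \eqref{diff} and $\chi\chi_0=\chi_0$, it turns $\cJ-\cK^{\rm c}$ into
\[
\big(1-\chi(\omega/\eps)\big)\cJ+\chi(\omega/\eps)\cJ_\vartheta,\qquad \vartheta=1-C_2\eps\chi_0(\omega/\eps).
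\]
This is a convex combination of operators covered by Lemma~\ref{lem:fiber}. Integrate that lemma over $\omega$. For real $a$, taking real parts replaces $\cK^{\rm c}$ by $\cK$. We obtain $\cH(a)\ge0$ and
\[
[\cM a,\tilde z]+C_\eps\cH(a)\ge\frac1C\int_{-\pi}^{\pi}\Big(q|z^\omega|_1^2+\min\{q,1\}|z^\omega|_\infty^2+\sigma^2|a^\omega|_2^2\Big)d\omega .
\]
The last two terms control $\min\{q,1\}|z|_\infty^2$ and $\sigma^2[a,a]$. An interval $I$ consists of $n\le\sigma|I|$ complete periods and at most two incomplete ones. So its indicator satisfies $|1_I^\omega|_\infty\le|\sum_{j=1}^ne^{\ii j\omega}|+2$, and the mean square of this bound is at most $2n+8$. By Parseval's identity and the Cauchy--Schwarz inequality, $(\sum_I\sigma z_k)^2\le C(1+\sigma|I|)\int|z^\omega|_1^2\,d\omega$. This proves \eqref{passive}.
\end{proof}

Summing \eqref{kernel} period by period, we get
\begin{equation}\label{sums}
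\sum_l\cK_{kl}t_l\le C\eps,\qquad \sum_k\sigma\cK_{kl}\le C\eps,\qquad
\sum_{k\le j\le l}\sigma\cK_{kl}t_l+\sum_{l\le j\le k}\sigma\cK_{kl}t_l\le C,
\end{equation}
where the last two sums run over $k$ and $l$ for any fixed $j$. For vector sequences, $\cM$ acts on each coordinate, and $[\cdot,\cdot]$ and $\cH$ are summed over the coordinates. Since $\cH$ is a positive semidefinite quadratic form, a singular value decomposition of $K$ gives $\cH(K^\top a)\le\eta^2\cH(a)$.

\subsection{Global convergence and the ergodic rate}
The next lemma takes the place of the usual contraction inequality.

\begin{lemma}\label{lem:main}
Suppose that $\eta$ is sufficiently small, depending only on $C_1$. Let $j\ge0$ be a multiple of $m$, and let $\cE_j=\|z_j\|^2+\|\mu_j\|^2+\Theta_j$. Then, for all $N>j$,
\[
\|z_N\|^2+\|\mu_N\|^2+\sum_{k=j+1}^N\big(\sigma F_k+\sigma^3\|K^\top\mu_k\|^2\big)
+\frac{\big\|\sum_{k=j+1}^N\sigma z_k\big\|^2_{\hat Q}}{1+\sigma(N-j)}\le C\cE_j .
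\]
\end{lemma}
\begin{proof}
We use only \eqref{rec}, and by periodicity we may take $j=0$. Write $\cE=\cE_0$. The recursion determines $\mu_k$ as the proximal point of $\sigma\Theta$ at $\mu_{k-1}-\sigma K\tilde z_k$. Hence, for fixed $(z_0,\mu_0)$, finitely many iterates depend continuously on $\hat Q$. As $\Theta^*$ is lower semicontinuous, we may assume $0\prec\hat Q\preceq HL\,I$. After an orthogonal change of basis, $\hat Q$ is diagonal.

Fix $N\ge1$ and a small $\eps$, to be chosen at the end. Let $a_k=\mu_k$ for $0\le k\le N$, and extend $a$ to $\Z$ by two linear ramps:
\[
a_k=\Big(1+\frac k{16m}\Big)_+\mu_0\quad(k<0),\qquad a_k=\Big(1-\frac{k-N}{16m}\Big)_+\mu_N\quad(k>N).
\]
Put $Y^2=\max_{0\le k\le N}(\|z_k\|^2+\|\mu_k\|^2)$. The second equation of \eqref{rec} gives
\begin{equation}\label{three}
\underbrace{\sum_{k=1}^N\sigma(\cM a)_k^\top\zeta_k}_{I_1}
+\underbrace{\sum_{k=1}^N\sigma(\cM a)_k^\top(\delta a)_k}_{I_2}
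+\underbrace{\sum_{k=1}^N\sigma(\cM a)_k^\top K\tilde z_k}_{I_3}=0 .
\end{equation}

\emph{Step 1: the term $I_1$.} By the first inequality of \eqref{desc} and $\sigma+\rho_k-\rho_{k+1}=t_k$,
\[
\sum_{k=1}^N\sigma(\cJ a)_k^\top\zeta_k\ge\sum_{k=1}^N(\sigma F_k+t_k\Theta_k)+\rho_{N+1}\Theta_N-\rho_1\Theta_0 .
\]
The Fenchel--Young inequality gives $a_l^\top\zeta_k\le F_k+\Theta(a_l)$. On the two ramps, $\Theta(a_l)$ is at most $\Theta_0$ and $\Theta_N$, respectively. Since $\cK_{kl}\ge0$, \eqref{sums} yields
\[
\sum_{k=1}^N\sigma(\cK a)_k^\top\zeta_k\le C\eps\Big(\sum_{k=1}^N(\sigma F_k+t_k\Theta_k)+\Theta_0+\Theta_N\Big).
\]
For small $\eps$ we conclude that
\begin{equation}\label{I1}
I_1\ge\frac12\sum_{k=1}^N\sigma F_k-C\cE .
\end{equation}

\emph{Step 2: the term $I_2$.} This term equals $\cH(a)$ minus the contributions of the ramps. Direct summation gives
\[
\sum_{k>N}\sigma(\cJ a)_k^\top(\delta a)_k\le\Big(-\frac12+\frac\sigma{32}+\frac3{16}\Big)\|\mu_N\|^2,\qquad
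\sum_{k\le0}\sigma(\cJ a)_k^\top(\delta a)_k\le\|\mu_0\|^2 .
\]
Also $\|(\cK a)_k\|\le C\eps Y$. Hence
\begin{equation}\label{I2}
I_2\ge\cH(a)+\frac14\|\mu_N\|^2-\cE-C\eps Y^2 .
\end{equation}

\emph{Step 3: extension of $z$ to $\Z$.} Call a coordinate \emph{slow} if its diagonal entry $q$ of $\hat Q$ is less than $\frac14$, and \emph{fast} otherwise. Let $\cG$ apply the corresponding $\cG_q$ to each coordinate. We have $\|(\cG K^\top a)_0\|\le C\|K^\top\mu_0\|$. In slow coordinates this holds because $0\le\Pi_{j,k}\le1$. In fast coordinates it follows from Lemma~\ref{lem:gain}, applied to the first ramp continued by a constant.

Let $w_k=(1-|k+2m|/(2m))_+$, which vanishes for $k\ge0$. For slow $q$ we have $(\cG_qw)_0\ge(3/4)^4$. So there is a vector $r$, supported on the slow coordinates and with $\|r\|^2\le C\cE$, such that
\[
z'=\cG(K^\top a+wr)
\]
agrees with $z$ at $k=0$ in all slow coordinates. For $0\le k\le N$, the difference $z''_k=z_k-z'_k=\Pi_{0,k}(\hat Q)z_0''$ is supported on the fast coordinates. By Condition~\ref{cond}(c),
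\begin{equation}\label{hom}
\|z''_k\|\le C\sqrt\cE\,e^{-\sigma k/C},\qquad \Big\|\sum_{k=1}^N\sigma z_k''\Big\|_{\hat Q}^2\le C\cE .
\end{equation}
Let $\cD$ be the sum of $\cD_q$ over the coordinates of $z'$, and put $\Xi^2=\cE+Y^2+\cD$. We claim that
\begin{equation}\label{zN}
\sup_{k\in\Z}\|z'_k\|\le C\,\Xi,\qquad \|z_N\|^2\le C(\cD+\|\mu_N\|^2+\cE).
\end{equation}
The fast part of $z'_k$ has squared norm at most $4\cD$. Together with \eqref{hom}, this proves both claims in the fast coordinates. The slow part has norm at most $C\sqrt\cE$ for $k\le0$, at most $Y$ for $0\le k\le N$, and at most $\|z_N\|+C\|\mu_N\|$ for $k>N$. This proves the first claim.

For the second, consider one slow coordinate and let $N'=N+16m$. The input vanishes from $N'$ on. During the next $\lfloor1/(2q)\rfloor$ periods, this coordinate of $z'_k$ therefore keeps its sign and at least half of its size at $N'$. Taking these periods as $I$ in the definition of $\cD_q$ gives $|z'_{N'}|^2\le C\cD_q$. Finally, $\Pi_{N,N'}(q)\ge(3/4)^{16}$, so $|z'_N|\le C(|z'_{N'}|+|K^\top\mu_N|)$ in this coordinate. Summing squares proves \eqref{zN}.

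\emph{Step 4: the term $I_3$.} We write
\[
I_3=[\cM(K^\top a+wr),\tilde z']-[\cM(wr),\tilde z']-\sum_{k\notin[1,N]}\sigma(\cM a)_k^\top K\tilde z'_k+\sum_{k=1}^N\sigma(\cM a)_k^\top K\tilde z''_k .
\]
To the first term we apply \eqref{passive}, with $\cH(K^\top a+wr)\le2\eta^2\cH(a)+C\cE$. By \eqref{sums},
\[
\sum_{k\in\Z}\sigma\|(\cM(wr))_k\|\le C\sqrt\cE,\qquad \sum_{k\notin[1,N]}\sigma\|(\cM a)_k\|\le CY .
\]
So, by \eqref{zN}, the second and third terms are $O(\sqrt\cE\,\Xi)$ and $O(\eta\Xi^2)$. In the last term, $\|(\cM a)_k\|\le CY+3\|(\delta\mu)_k\|$, and \eqref{desc} gives $\sum_{k=1}^n\sigma\|(\delta\mu)_k\|^2\le C(1+\sigma n)\Xi^2$ for $n\le N$. By \eqref{hom} and the Cauchy--Schwarz inequality on each period, that term is $O(\eta\Xi^2)$. Thus
\begin{equation}\label{I3}
I_3\ge\frac1C\Big(\cD+\sum_{k=1}^N\sigma^3\|K^\top\mu_k\|^2\Big)-C_\eps\eta^2\cH(a)-C_\eps\cE-C(\eps+\eta)\Xi^2 .
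\end{equation}

\emph{Step 5: conclusion.} Put
\[
\Phi_N=\|z_N\|^2+\|\mu_N\|^2+\cD+\sum_{k=1}^N\big(\sigma F_k+\sigma^3\|K^\top\mu_k\|^2\big),
\]
where $\cD$ is the quantity constructed for this $N$. Suppose that $C_\eps\eta^2\le1$ in \eqref{I3}. Inserting \eqref{I1}, \eqref{I2} and \eqref{I3} into \eqref{three} and using \eqref{zN}, we get
\[
\Phi_N\le C_\eps\cE+C(\eps+\eta)\Xi^2,\qquad \Xi^2\le2\cE+2\max_{1\le n\le N}\Phi_n .
\]
Here $C$ does not depend on $\eps$. Choose first $\eps$ and then the bound on $\eta$ so that also $C(\eps+\eta)\le\frac14$. The inequalities hold for every $N$, so $\max_{n\le N}\Phi_n\le C\cE$. The remaining term of the lemma is at most $2\cD+C\cE$ by \eqref{hom}.
\end{proof}

The value $\Theta_0$ need not be bounded by the initial distances uniformly in $m$. We therefore treat the first period separately. Let $\cE_*=\|z_0\|^2+\|\mu_{-1}\|^2$.

\begin{lemma}\label{lem:first}
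If $\eta\log_2(2m)$ is sufficiently small, depending only on $C_1$, then
\[
\max_{0\le k\le m}\big(\|z_k\|^2+\|\mu_k\|^2\big)+\Theta_m+\sum_{k=0}^m\sigma F_k+\Big\|\sum_{k=1}^m\sigma z_k\Big\|^2_{\hat Q}\le C\cE_* .
\]
\end{lemma}
\begin{proof}
All maxima below are over $0\le k\le m$. The proximal map of $\sigma\Theta$ is nonexpansive and fixes $0$. Hence $\|\mu_k\|\le\|\mu_{k-1}\|+\sigma\eta\|\tilde z_k\|$, and $\max\|\mu_k\|\le\|\mu_{-1}\|+6\eta\max\|z_k\|$. Next,
\[
z_k=\Pi_{0,k}(\hat Q)z_0+\sum_{j=0}^{k-1}t_j\Pi_{j+1,k}(\hat Q)K^\top\mu_j .
\]
For $q\in[0,HL]$ and $0\le j<k\le m$, we have $|\Pi_{j+1,k}(q)|\le\Lambda_j$ and $\sqrt q\sum_{k=j+1}^m\sigma|\Pi_{j+1,k}(q)|\le C\Lambda_j$. This is trivial for $q<\frac14$ and follows from Condition~\ref{cond}(d) otherwise. By Condition~\ref{cond}(c), the same bounds hold for $\Pi_{0,k}$ with $C_1$ in place of $\Lambda_j$. Condition~\ref{cond}(a) now gives
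\[
\max\|z_k\|+\Big\|\sum_{k=1}^m\sigma z_k\Big\|_{\hat Q}\le C\|z_0\|+C\eta\log_2(2m)\max\|\mu_k\| .
\]
So these quantities and $\max\|\mu_k\|$ are at most $C\sqrt{\cE_*}$. By \eqref{rec},
\[
\sum_{k=0}^m\sigma(F_k+\Theta_k)=-\sum_{k=0}^m\mu_k^\top(\mu_k-\mu_{k-1}+\sigma K\tilde z_k)\le\frac12\|\mu_{-1}\|^2+C\cE_* .
\]
In particular, $\Theta_k\le C\cE_*$ for some $k\le m$. Then \eqref{desc} gives $\Theta_m\le C\cE_*$.
\end{proof}

We can now prove the main theorem of this section.

\begin{theorem}\label{thm:conv}
Suppose that Condition~\ref{cond} holds. There are $\eta_0,C>0$, depending only on $C_1$, with the following property. If $\eta\log_2(2m)\le\eta_0$, then for every instance in $\cP$ the sequence $\{(x^k,y^k,\la^k)\}$ converges to a KKT point, and
\[
\Err_N\le\frac CN\Big(\frac mHR^2+\frac{D^2}\beta\Big)\qquad\text{for all }N\ge m .
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:first} with Lemma~\ref{lem:main} for $j=m$. For $N\ge m$, the convexity of $f_0$ gives
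\[
f_0(\bar x^N)+\frac12\|\bar y^N-y^*\|_Q^2\le\frac1{\sigma N}\sum_{k=0}^{N-1}\sigma F_k+\frac1{2(\sigma N)^2}\Big\|\sum_{k=1}^N\sigma z_k\Big\|_{\hat Q}^2\le\frac{Cm\cE_*}N .
\]
The left side equals $\Err_N-D\|\bar r^N\|$. Moreover, $\bar r^N=(\la^0-\la^N)/(\beta N)$, and
\[
\|\la^N-\la^*\|=\sqrt{\beta m}\,\|\mu_{N-1}-\sigma K(z_N-z_{N-1})\|\le C\sqrt{\beta m\cE_*}.
\]
Hence $D\|\bar r^N\|\le C(D^2/\beta+m\cE_*)/N$. Since $m\cE_*\le mR^2/H+D^2/\beta$, the rate follows.

The lemmas also show that $\{z_k\}$ and $\{\mu_k\}$ are bounded and that $\{K^\top\mu_k\}$ is square summable. In each eigendirection of $\hat Q$ with $q>0$, the first recursion in \eqref{rec} is exponentially stable. So $\{\hat Qz_k\}$ and $\{z_{k+1}-z_k\}$ are square summable. By \eqref{desc},
\[
\sum_{k=1}^N\sigma\|(\delta\mu)_k\|^2\le\Theta_0-\sum_{k=1}^N\tilde z_k^\top(K^\top\mu_k-K^\top\mu_{k-1}).
\]
The right side is bounded in $N$, by summation by parts and the Cauchy--Schwarz inequality. Therefore $\hat\la^k-\hat\la^{k-1}\to0$ and $y^{k+1}-y^k\to0$. By \eqref{opt}, $\beta(Ax^{k+1}+By^k-b)=\la^k-\hat\la^k\to0$.

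Choose a sequence of multiples $j$ of $m$ along which $(y^j,\la^j)$ converges. Then $x^{j+1}$ converges too, and the limit is a KKT point by \eqref{opt} and the closedness of $\partial f$. Define the scaled quantities with respect to this KKT point. Since $\Theta_j\le\zeta_j^\top\mu_j$, we have $\cE_j\to0$ along the subsequence. Lemma~\ref{lem:main} then shows that the whole sequence $(z_k,\mu_k)$ tends to $0$. Hence $y^k$, $\la^k$ and $x^k$ converge.
\end{proof}

\section{VMIP-ADMM with power-law proximal terms}\label{sec:con}

\subsection{Construction of the indefinite proximal matrices}
The rate in Theorem~\ref{thm:conv} improves as the mean stepsize $H/m$ grows. We make $H$ nearly of order $m^2/L$, and we spread the long steps evenly by using the van der Corput (bit reversal) order. Let $U=\beta L_B^2$ and $\bar L=L+U$, so that $\|M\|\le\bar L$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
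\textbf{Construction of $T_k$.} Let $p\in(1,2)$ and $c_0>0$.
\begin{enumerate}
\item Let $m\in\{1,2,4,\dots\}$ be the largest power of two with $m^3\le\bar L/U$.
\item Write $k\bmod m=\sum_i\epsilon_i2^i$ with $\epsilon_i\in\{0,1\}$, and put $\phi_k=1-\sum_i\epsilon_i2^{-i-1}$.
\item Set $h_k=\dfrac{c_0}{\bar L\,\phi_k^{\,p}}$ and $T_k=h_k^{-1}I-M$.
\end{enumerate}
\end{minipage}}
\end{center}

The numbers $\phi_k=1,\frac12,\frac34,\frac14,\dots$ run through $\{1/m,2/m,\dots,1\}$ once in each period. Thus
\begin{equation}\label{H}
H=\frac{c_0Z_mm^p}{\bar L},\qquad t_k=\frac{(m\phi_k)^{-p}}{Z_m},\qquad Z_m=\sum_{i=1}^mi^{-p}\in[1,Z_\infty],\quad Z_\infty<\infty .
\end{equation}
A \emph{dyadic block} is a set of integers $[j2^l,(j+1)2^l)$ with $2^l\le m$. The residues of $k$ modulo $2^l$ correspond one to one to the cells $(i2^{-l},(i+1)2^{-l}]$ containing $\phi_k$, and the higher digits determine the position in the cell. This gives two properties.
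\begin{itemize}
\item[(P1)] On a dyadic block of length $2^l$, the values of $\phi$ are $(i+\xi)2^{-l}$, $0\le i<2^l$, for some $\xi\in(0,1]$. If the block starts at $0$, then $\xi=1$.
\item[(P2)] Among $n\le m$ consecutive indices, the $(i+1)$st smallest value of $\phi$ exceeds $i/(2n)$. If the indices start at $0$, the smallest value exceeds $1/(2n)$.
\end{itemize}

\subsection{Verification of Condition \ref{cond} and the accelerated rate}
In this subsection, constants depend only on $p$. Let $z_*=(4Z_\infty)^{-1/p}<1$.

\begin{lemma}\label{lem:grid}
There is $c\in(0,\frac12]$ such that, for all $z\ge z_*$, $\xi\in[1,2]$ and integers $J\ge z/c$,
\[
\prod_{i=0}^{J-1}\Big|1-\Big(\frac z{i+\xi}\Big)^p\Big|\le e^{-cz}.
\]
\end{lemma}
\begin{proof}
We compare with the exponent $2$. The product formula for the gamma function and Cauchy's beta integral \cite[\S5.8 and \S5.12]{DLMF} give
\[
\prod_{i=0}^\infty\Big(1-\frac{z^2}{(i+\xi)^2}\Big)=\frac{\Gamma(\xi)^2}{\Gamma(\xi+z)\Gamma(\xi-z)}
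=\frac{\int_0^{\pi/2}(\cos\theta)^{2\xi-2}\cos(2z\theta)\,d\theta}{\int_0^{\pi/2}(\cos\theta)^{2\xi-2}\,d\theta}\in[-1,1].
\]
Since $z/J\le c\le\frac12$, the factors with $i\ge J$ have product at least $e^{-2z^2/J}\ge e^{-2cz}$. So the product of the first $J$ factors is at most $e^{2cz}$ in absolute value.

The ratio $\gamma(v)=(1-v^p)/(1-v^2)$, extended continuously to $v=1$, is the slope of the chord of the strictly concave function $s^{p/2}$ between $v^2$ and $1$. It is therefore positive and strictly decreasing on $[0,\infty)$, with $\gamma(0)=1$. Choose $c\le\frac12$ with $\gamma(z_*/(z_*+2))\le e^{-3c}$. More than $z$ indices satisfy $0\le i\le z$. Each of them is less than $J$ and has $\gamma(z/(i+\xi))\le e^{-3c}$. Hence the product in the lemma is at most $e^{2cz-3cz}$.
\end{proof}

Assume from now on that $c_0\le\min\{(c/2)^p,1/Z_\infty\}$. For $q\in[\frac14,HL]$, put $s=\sigma(q/Z_m)^{1/p}$. By \eqref{H},
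\begin{equation}\label{s}
t_kq=(s/\phi_k)^p,\qquad s\le c/2,\qquad ms\ge z_*,\qquad ms\ge\sqrt q/C .
\end{equation}
The following bound shows that a run of steps expands at most a constant factor more than its longest step. It is an analogue of the bounds for Chebyshev steps in \cite{AGZ}.

\begin{lemma}\label{lem:infix}
For $q\in[\frac14,HL]$ and $j<k$,
\[
|\Pi_{j,k}(q)|\le C\max\Big\{1,\ q\max_{j\le i<k}t_i\Big\}\,e^{-cs(k-j)/2}.
\]
If $j$ is a multiple of $m$, the factor $\max\{\cdots\}$ can be omitted.
\end{lemma}
\begin{proof}
Suppose first that $I=[j,k)$ lies in $[0,m)$, and let $z=s|I|$. Partition $I$ into maximal dyadic blocks. They form a run of strictly increasing lengths followed by a run of strictly decreasing lengths. Call a block \emph{long} if its length is at least $1/s$. There are at most $2\log_2(2+2z)$ long blocks. The other blocks form at most two intervals, each of length less than $2/s$.

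Call an index \emph{exceptional} if it has the smallest $\phi$ in a long block, or if it lies in one of the two short intervals and has $\phi<s$. By (P2), there are at most eight indices of the second kind. The other factors from the short intervals lie in $[0,1]$. In a long block of length $n$, the nonexceptional factors have product at most $e^{-cns}$ in absolute value. This follows from (P1) and Lemma~\ref{lem:grid}, since $ns\ge1$ and $J=n-1\ge n/2\ge ns/c$. So all nonexceptional factors together contribute at most $e^{-c(z-4)}$.

Each factor satisfies $|1-t_iq|\le\max\{1,t_iq\}$. By (P2), this is at most $(2+2z)^p$ for every index except the one with the smallest $\phi$ in $I$, and for that one too if $j=0$. Since
\[
(2+2z)^{p(8+2\log_2(2+2z))}\,e^{-c(z-4)}\le Ce^{-cz/2},
\]
the lemma holds within one period.

A complete period contributes at most $e^{-cms}$, by Lemma~\ref{lem:grid} with $z=ms$, $\xi=1$ and $J=m$. A general interval consists of a part of one period, some complete periods, and an initial part of a period. The first part is absent when $m$ divides $j$. Multiplying the bounds completes the proof.
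\end{proof}

\begin{lemma}\label{lem:cond}
The construction satisfies Condition~\ref{cond} with a constant $C_1$ that depends only on $p$, and not on $c_0$.
\end{lemma}
\begin{proof}
By \eqref{H}, $HL\le m^2$. Parts (b) and (c) follow from Lemma~\ref{lem:infix} and \eqref{s}. For $j<i<k$ we have
\[
qe^{-cs(k-j-1)/4}\le Z_m(ms)^pe^{-cs(i-j)/4}\le C\Big(\frac m{i-j}\Big)^p .
\]
So Lemma~\ref{lem:infix} gives (d) with $\Lambda_j=C\big(1+\sum_{j<i<m}t_i(m/(i-j))^p\big)$. It remains to show that
\begin{equation}\label{pairs}
\sum_{0\le j<i<m}t_it_j\Big(\frac m{i-j}\Big)^p\le C\log_2(2m).
\end{equation}
Consider the pairs at distance in $[2^{l-1},2^l)$, where $1\le l\le\log_2m$. Fix the member $n$ of the pair with the larger $t$. Its partner lies in $[n,n+2^l)$ or in $(n-2^l,n]$, and does not have the smallest $\phi$ in that interval. By (P2) and \eqref{H}, the values of $t$ at all possible partners sum to at most $2\sum_{r\ge1}(mr/2^{l+1})^{-p}\le C(2^l/m)^p$. Each $l$ therefore contributes at most $C\sum_nt_n=C$ to \eqref{pairs}.
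\end{proof}

\begin{theorem}\label{thm:upper}
For every $p\in(1,2)$ there are $c_0,C>0$, depending only on $p$, with the following property. Let $\beta>0$, and let $\{T_k\}$ be constructed as above. For every instance in $\cP$, the iterates of \eqref{admm} converge to a KKT point, and
\begin{equation}\label{rate}
\Err_N\le\frac CN\Big((\beta L_B^2)^{\frac{p-1}3}(L+\beta L_B^2)^{\frac{4-p}3}R^2+\frac{D^2}\beta\Big)\qquad\text{for all }N\ge m .
\end{equation}
In particular, if $\kappa=LR/(L_BD)\ge1$ and $\beta=L\kappa^{-3/2}/L_B^2$, then
\[
\Err_N\le C\,\kappa^{(3-p)/2}\,\frac{L_BRD}N\qquad\text{for all }N\ge2\sqrt\kappa .
\]
\end{theorem}
\begin{proof}
By \eqref{H} and $m^3\le\bar L/U$,
\[
\eta^2=UmH=c_0Z_mm^{p+1}U/\bar L\le c_0Z_\infty m^{p-2}.
\]
Since $p<2$, we can choose $c_0$, depending only on $p$, so that $\eta\log_2(2m)\le\eta_0$ for all $m$. Theorem~\ref{thm:conv} then applies by Lemma~\ref{lem:cond}. As $2m>(\bar L/U)^{1/3}$,
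\[
\frac mH\le\frac{\bar Lm^{1-p}}{c_0}\le\frac2{c_0}\,\bar L\,(U/\bar L)^{(p-1)/3},
\]
which proves \eqref{rate}. For the stated $\beta$ we have $U=L\kappa^{-3/2}$, $\bar L\le2L$ and $m\le2\sqrt\kappa$. The two terms in \eqref{rate} are then at most $2\kappa^{(3-p)/2}L_BRD$ and $\kappa^{1/2}L_BRD$.
\end{proof}

Taking $p$ close to $2$ gives the upper bound in \eqref{main}.

\begin{remark}
Write $h_k^{-1}=\tau_k\bar L$. The constructions in \cite{HMY,GY} keep the corresponding factor $\tau$ above $3/4$. Here the harmonic mean of $\tau_k$ over a period is $O((U/\bar L)^{(p-1)/3})$, which tends to $0$ with $U/L$. So variable proximal terms obey no positive universal threshold of this kind, even on average.
\end{remark}

\section{Lower bounds for prescribed proximal terms}\label{sec:low}
In this section, $\beta>0$ and the positive sequence $\{h_k\}$ are arbitrary. We write $\Delta=\Delta(\beta,\{h_k\})$ and may assume that it is finite.

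\subsection{Two test problems}
We use two scalar instances in $\cP$. Both have $A=1$, $b=0$, the KKT point $(0,0,0)$, and the starting point $y^0=R$, $\la^0=0$.

\emph{Problem I} has $f=0$, $g(y)=qy^2/2$ with $q\in[0,L]$, and $B=0$. Then $y^k=R\prod_{i<k}(1-h_iq)$. Hence $\bar y^N=RP(q)$ for a polynomial $P(q)=\sum_{j=0}^NP_j(-q)^j$, and $\Err_N=qR^2P(q)^2/2$.

\emph{Problem II} has $f$ equal to the indicator function of $\{0\}$, $g=0$, and $B=s$ with $|s|\le L_B$. Let $u=\beta s^2$ and $v_k=y^{k+1}-y^k$. By \eqref{opt} and $\la^k=-\beta s\sum_{i=1}^ky^i$,
\[
v_k=-uh_k\Big(y^k+\sum_{i=1}^ky^i\Big)=-uh_k\Big((k+1)R+\sum_{i<k}(k-i+1)v_i\Big).
\]
By induction, with the convention $k_0=0$,
\[
y^k=R\sum_{j\ge0}(-u)^j\sum_{0\le k_1<\dots<k_j<k}\ \prod_{i=1}^jh_{k_i}(k_i-k_{i-1}+1).
\]
Hence $\bar y^N=RW(u)$ for a polynomial $W(u)=\sum_{j=0}^NW_j(-u)^j$, and $\Err_N=RD|s\,W(\beta s^2)|$.

The expansion for Problem I is the same, without the factors $k_i-k_{i-1}+1$. These $j$ factors have sum $k_j+j\le2N$. The arithmetic--geometric mean inequality therefore links the two problems:
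\begin{equation}\label{link}
0\le W_j\le\Big(\frac{2N}j\Big)^jP_j\quad(j\ge1),\qquad W_0=1,\qquad W_1=\frac1N\sum_{k<N}(N-k)(k+1)h_k .
\end{equation}

\begin{lemma}\label{lem:base}
Let $\underline h=\liminf_{N\to\infty}\frac1N\sum_{k<N}h_k$. Then $\Delta\ge R^2/(16\underline h)$. In particular, $\Delta\ge LR^2/32$ if $T_k\succeq0$ for all $k$ and all instances in $\cP$, or if $\{T_k\}$ converges.
\end{lemma}
\begin{proof}
Let $h>\underline h$. For infinitely many $N$ we have $\sum_{k<N}h_k\le hN$ and $q:=1/(2hN)\le L$. In Problem I with this $q$, we have $y^k\ge R(1-qhN)=R/2$ for $k\le N$. So $\Err_N\ge R^2/(16hN)$, which proves the first claim.

If $T_k\succeq0$ on $\cP$, then $h_k\le1/L$. If $\{T_k\}$ converges, then $h_k$ has a limit in $(0,\infty]$. Suppose that this limit exceeds $2/L$. Choose $q<L$ close to $L$ and different from every $1/h_k$. Then $|y^N|=|N\bar y^N-(N-1)\bar y^{N-1}|$ grows at least exponentially in Problem I, which contradicts $\Delta<\infty$. In both cases $\underline h\le2/L$.
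\end{proof}

\subsection{The lower bound}
We use V.~A.~Markov's coefficient inequality \cite{Nat}. If $F(z)=\sum_iF_iz^i$ is a real polynomial of degree at most $n$, then
\begin{equation}\label{markov}
|F_i|\le\frac{n^i}{i!}\max_{|z|\le1,\ z\in\R}|F(z)| .
\end{equation}
We apply it first to Problem I, to show that $W$ is essentially a polynomial of degree $O(N(U/L)^{1/3})$. A second application then bounds $W_1$, and with it the mean stepsize.

\begin{theorem}\label{thm:lower}
For every $\beta>0$ and every positive sequence $\{h_k\}$,
\[
\Delta(\beta,\{h_k\})\ge\max\Big\{\frac12L_BRD,\ \frac1{200}\sqrt{LR^2\cdot L_BRD}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $U=\beta L_B^2$. As $N\to\infty$, Problem II with $s=L_Bz$ gives
\begin{equation}\label{Wb}
\max_{z\in[-1,1]}|z\,W(Uz^2)|\le\frac{\Delta+o(1)}{L_BRD\,N}.
\end{equation}
The polynomial $zW(Uz^2)$ has degree at most $2N+1$ and linear coefficient $1$. So \eqref{markov} gives $\Delta\ge L_BRD/2$.

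Problem I with $q=Lz^2$ gives $|zP(Lz^2)|\le1$ on $[-1,1]$ for all large $N$. By \eqref{markov} and $(2j)!\ge(2j/e)^{2j}$, for $j\ge1$,
\[
P_jL^j\le\frac{(2N+1)^{2j+1}}{(2j+1)!}\le3N\Big(\frac{17N^2}{j^2}\Big)^j .
\]
Together with \eqref{link}, this yields
\[
W_jU^j\le3N\Big(\frac{34N^3U}{j^3L}\Big)^j .
\]
Let $J=\lceil5N(U/L)^{1/3}\rceil$. Then $\sum_{j>J}W_jU^j\le3N2^{-J}=o(1/N)$. So \eqref{Wb} also holds for the truncation $z\sum_{j\le J}W_j(-Uz^2)^j$, whose degree is at most $2J+1=(10+o(1))N(U/L)^{1/3}$. Apply \eqref{markov} to its cubic coefficient $-W_1U$. The factor $U$ cancels, and for all large $N$,
\[
W_1\le167\,\theta N^2,\qquad\text{where }\theta=\frac\Delta{LL_BRD}>0 .
\]
Take $N=3n$ in the formula for $W_1$ in \eqref{link}. For $n\le k<2n$ we have $(N-k)(k+1)\ge2n^2$. Hence
\[
\sum_{n\le k<2n}h_k\le\frac{167\,\theta\,(3n)^3}{2n^2}\le2255\,\theta n\qquad\text{for all large }n .
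\]
Summing over powers of two $n$ gives $\underline h\le2255\,\theta$. Lemma~\ref{lem:base} now yields $\Delta^2\ge LL_BR^3D/36080$, and $36080<200^2$.
\end{proof}

This completes the proof of \eqref{main}.

\begin{remark}
The theorem also holds for $T_k=H_k^{-1}-M$ with any prescribed positive definite matrices $H_k$, in any fixed dimension. Let the two test problems depend only on the first coordinate of $y$. That coordinate then follows the scalar recursions with $h_k=(H_k)_{11}$, and the errors are unchanged.
\end{remark}

\section{Conclusions}\label{sec:end}
We have shown that proximal terms which are both variable and indefinite accelerate the linearized ADMM by an unbounded factor, while preserving global convergence for an arbitrary convex first block. For prescribed terms, the best ergodic rate is $\kappa^{1/2+o(1)}L_BRD/N$ as $\kappa\to\infty$. Semidefinite or convergent terms cannot do better than order $\kappa L_BRD/N$.

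Several questions remain. We have not estimated the constant $c_0$ numerically, so the result identifies an exponent and does not yet give a tuned algorithm. We do not know whether the factor $\kappa^\eps$ can be removed. The upper bound requires $g$ to be quadratic, and the optimal exponent for a general smooth convex $g$ is open. Finally, the lower bound concerns the uniform average and guarantees that hold for all large $N$. It does not cover terms computed from the iterates, such as the BFGS terms of \cite{GYb,GY}, and it shows that some such adaptation is needed to improve the exponent $1/2$ in this setting.

\end{document}
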